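# The price of a derivative

Claude

*Autonomous unpublished manuscript*

### Change actions, history independence, and embeddings into trees

**Abstract.** A derivative updates the value of a function, along with any cached results, when the input changes. What it stores is determined by the current input. A general incremental algorithm may also remember how that input was reached.

We determine the worst-case cost of this restriction, up to a logarithmic factor, for every finite, connected, reversible change action, when cost is the number of probes to a read-only database. The answer is the *stretch* $\tau$ of the change action: the distortion with which its graph embeds into random trees.

Every incremental algorithm can be turned into a randomized derivative at $O(\tau)$ times the expected cost. Conversely, a Datalog reachability query, on databases satisfying an integrity constraint, can be maintained with one probe per change, yet every derivative needs $\Omega(\tau/\log(s+D))-1$ probes. Here $s$ bounds the set-up cost and $D$ is the diameter. The lower bound holds even for weakly history-independent algorithms with bounded error and unlimited memory.

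The stretch is at most logarithmic for deques and tapes, $\Theta(\sqrt N)$ for an $N$-bit image edited at a cursor, and $\Theta(N)$ for subsets of $N$ facts. For tapes and images the transformation also runs on a word RAM.

## 1 Introduction

The following Datalog program asks whether a marked node of colour $a$ is reachable in a large, fixed graph:

$$
\begin{aligned}
reach(u) &\leftarrow start(u)\\
reach(v) &\leftarrow reach(u)\wedge edge(u,v)\\
hit(a) &\leftarrow reach(u)\wedge colour(u,a)\wedge marked(u)
\end{aligned}
$$

Suppose that the colours are the integers modulo $n$, and that every node points to one node of the next colour and one of the previous colour. Suppose also that reachable nodes of the same colour agree on whether they are marked. A user watches $hit(a)$ while changing $a$ by $\pm1$.

There is no need to compute the fixpoint. We can hold one reachable node of colour $a$ and follow one edge per change. If $n=4$ and the graph is a cycle $u_0,\dots,u_7$, a run looks like this:

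| Change | Input $a$ | Node held |
|---|---|---|
| | 0 | $u_0$ |
| $+1$ | 1 | $u_1$ |
| $+1$ | 2 | $u_2$ |
| $+1$ | 3 | $u_3$ |
| $+1$ | 0 | $u_4$ |

The input is back where it started, but the memory is not. So this algorithm is not a *derivative* in the sense of Cai et al. [2014] and Alvarez-Picallo et al. [2019]. A derivative takes $f(a)$ to $f(a\oplus\delta)$, and if it uses a cache $c(a)$, it takes that to $c(a\oplus\delta)$. This is what makes derivatives easy to reason about: the result of an update is the result of a fresh run.

We can repair the example. Cut the cycle of colours at a random place, and store the nodes along the route from $0$ to $a$ that avoids the cut. A change usually extends or shortens this route by one node. With probability $1/n$ it crosses the cut, and we rebuild the route. The memory is now a function of $a$ and the cut, and each change follows fewer than two edges in expectation.

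The repair used nothing about the program. It used only the shape of the space of inputs and changes, which Alvarez-Picallo et al. call a *change action*. They observe that a derivative can always be obtained by recomputation when the codomain has enough changes, so the real issue is its cost. This suggests a question: **for which change actions can derivatives match every incremental algorithm?**

### 1.1 Contributions

We answer this question for finite, connected, reversible change actions, with cost measured in probes to a read-only database (Section 2). The answer is given by one geometric quantity, the *stretch* $\tau$, which we estimate for several common change actions (Section 3).

We show that any incremental algorithm yields a randomized derivative with overhead $O(\tau)$ (Section 4). For arrays edited at a cursor, this also bounds the running time. In particular, every polynomial-time data structure for a function of a tape can be made strongly history independent with logarithmic expected overhead.

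Our main result is the converse (Section 5). For *every* such change action, the program above needs overhead $\tau$, up to a logarithmic factor. The derivative may be designed specially, store anything, compute for free and sometimes err. It need only be history independent in distribution. The proof extracts a random tree from an arbitrary algorithm, using a generalization of the embedding theorem of Fakcharoenphol et al. [2004] for graphs.

Finally, for sets and for arrays with a cursor, we show that nearly the same overhead is necessary for derivatives in the ordinary cell-probe model, with no database (Section 6). The function used there is not explicit.

Proofs are in the appendix. Logarithms are in base two unless written $\ln$.

## 2 Change actions and derivatives

### 2.1 Change actions

**Definition 1** (Alvarez-Picallo et al. [2019]). A *change action* $\hat A=(A,\Delta A,\oplus)$ consists of a set $A$, a monoid $\Delta A$, and an action $\oplus:A\times\Delta A\to A$.

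To speak of costs, we fix a finite set $G$ of generators of $\Delta A$, the *elementary changes*, and an initial value $a_0$. A *history* is a word $h$ over $G$. It *leads to* $a_0\oplus h$.

Throughout, change actions are:

- *finite*: $2\le |A|<\infty$;
- *connected*: some history leads to each value;
- *reversible*: for all $a\in A$ and $\delta\in G$, some $\delta'\in G$ satisfies $a\oplus\delta\oplus\delta'=a$.

The *graph* of $\hat A$ joins distinct values that differ by an elementary change. We write $d(a,b)$ for its distance, $B(a,r)$ for its closed balls, and $D$ for its diameter.

#### 2.1.1 Examples

- A *stack* is a word of length at most $n$ over a finite alphabet, with push and pop at one end. A *deque* allows them at both ends.
- A *$k$-dimensional array* has $N=n^k$ bits and a cursor. A change moves the cursor to an adjacent position or flips the bit under it. We call it a *tape* if $k=1$ and an *image* if $k=2$. The dimension is always a constant.
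- A *set of facts* is an element of $\{0,1\}^N$. A change flips any one coordinate, which inserts or deletes a fact.

An impossible change, such as popping an empty stack, does nothing. Initial values are empty or zero, with any cursor at the origin.

### 2.2 Incremental algorithms

We consider functions $f:X\times A\to Y$. The first argument is a *database*, an array of records that never changes. The set $X$ consists of the permitted databases, so it may express an integrity constraint. A *probe* reads one entry of the database.

**Definition 2.** An *incremental algorithm* for $f$ has a read-only random seed, a memory, a set-up procedure, and an update procedure for each pair $(a,\delta)\in A\times G$. The procedures may probe the database adaptively, toss coins, and alter the memory.

The algorithm's answer is a function of the seed, the memory and the current input. For every $x\in X$ and every fixed history leading to $a$, it must equal $f(x,a)$ with probability at least $2/3$.

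The algorithm has *set-up cost* $s$ and *update cost* $t$ if, for every database and every fixed history, the set-up makes at most $s$ probes in expectation and each update makes at most $t$.

Computation, memory and knowledge of the current input are all free. Sections 4.2 and 6 consider models that charge for more.

### 2.3 Derivatives

**Definition 3.** An incremental algorithm is a *cached derivative* if it tosses no coins beyond its seed $\rho$, and its memory after any history leading to $a$ is a value $c_\rho(x,a)$ that does not depend on the history.

It is *history independent* if, for each $x$, the joint distribution of seed and memory is the same after any two histories leading to the same value. The empty history is included.

If $c'_\rho(x,a,\delta)$ denotes the change that a cached derivative makes to its memory, then

$$c_\rho(x,a\oplus\delta)=c_\rho(x,a)\oplus c'_\rho(x,a,\delta).$$

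This is the usual equation for a derivative of $c_\rho(x,\cdot)$. Since $c_\rho$ is arbitrary, it can include any intermediate results or materialized views.

Every cached derivative is history independent. In the terms of Naor and Teague [2001], cached derivatives are *strongly* history independent, and our second notion is *weak* history independence. Our upper bounds give the strong notion, and our main lower bound needs only the weak one.

Amortization saves a history-independent algorithm at most a factor of two, because a change and its reversal can be repeated forever at the same expected cost.

## 3 Trees and stretch

### 3.1 Stretch

In the introduction we replaced a cycle by a random path. The general form of this idea is due to Alon et al. [1995] and Bartal [1996].

**Definition 4.** A weighted tree $\mathcal T$ whose vertices include $A$ is *dominating* if $d_{\mathcal T}(a,b)\ge d(a,b)$ for all $a,b\in A$. The *stretch* $\tau(\hat A)$ is the infimum of

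$$\max_{\text{edges }ab}\ \mathbb E\,d_{\mathcal T}(a,b)$$

over finitely supported distributions on dominating trees.

A shortest-path tree shows that $1\le\tau(\hat A)\le2D$.

### 3.2 Useful facts about stretch

We build trees by giving each input a sequence of checkpoints, of which the distant ones rarely move.

**Lemma 5** (Checkpoints). Let $R_0,\dots,R_m>0$ satisfy $R_{i+1}\ge2R_i$. Let $c_0,\dots,c_m:A\to A$ be random maps such that $d(a,c_i(a))\le R_i$ and $c_m(a)=a_0$ always hold. Then

$$\tau(\hat A)\le 6R_0+6\max_{\text{edges }ab}\ \sum_{i<m}R_{i+1}\Pr[c_i(a)\ne c_i(b)].$$

Stretch can also be bounded compositionally. In a product, an elementary change acts on one component.

**Proposition 6** (Products and comparison).

1. If $\hat A=\hat A_1\times\dots\times\hat A_p$ has diameter $D$, then $\tau(\hat A)=O(p\log(2D)\max_j\tau(\hat A_j))$.
2. If some map $A\to A'$ decreases no distance, and sends adjacent values to values at distance at most $K$, then $\tau(\hat A)\le K\tau(\hat A')$.

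**Proposition 7.** The examples of Section 2.1.1 have the following stretch.

| Change action | Stretch |
|---|---|
| Stack | $1$ |
| Deque of length at most $n$ | $O(\log n)$ |
| Tape of $N$ bits | $O(\log N)$ |
| Array of $N$ bits in dimension $k\ge2$ | $\Theta(N^{1-1/k})$ |
| Subsets of $N$ facts | $\Theta(N)$ |

It follows that any fixed number of stacks, deques and tapes together have polylogarithmic stretch.

## 4 Derivatives from incremental algorithms

### 4.1 The general construction

A tree rooted at $a_0$ gives every value a canonical history. We run the algorithm on that history, whatever the real one was. When the input changes, we rewind to the point where the old and new canonical histories part, and replay from there.

**Theorem 8** (Upper bound). If $f$ has an incremental algorithm with update cost $t$, then it has a cached derivative with update cost at most $9\,\tau(\hat A)\,t$. The set-up cost and the bound on the error probability are unchanged.

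### 4.2 Running time

Theorem 8 does not charge for finding canonical histories. For arrays they are easy to generate.

**Theorem 9.** Let $f$ be a function of a $k$-dimensional array of $N$ bits with a cursor. Suppose that a word-RAM algorithm, with $O(\log N)$-bit words and polynomial worst-case time, maintains $f$ in expected time $T\ge1$ for each change.

Then $f$ can be maintained, with the same bound on the error probability, by a word-RAM algorithm whose entire writable memory between changes is determined by the current input and a read-only random seed. Its expected time for each change is $O(T\log N)$ if $k=1$, and $O(TN^{1-1/k})$ if $k\ge2$.

## 5 Derivatives for reachability

The construction above holds a single path of states. A cleverer derivative might hold many paths, compress them together, or fetch answers early and discard the work that produced them. We now show that, in the worst case, all such devices together save at most a logarithmic factor.

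### 5.1 The query

We generalize the opening example to an arbitrary change action. A database is an array indexed by *names* $0,\dots,M-1$. Each entry is blank or is a record with a colour in $A$, a mark in $\{0,1\}$, and one pointer for each $\delta\in G$. The start node has name $0$.

Let $X_M$ be the set of databases satisfying two conditions:

- Following the pointers given by any history $h$ from name $0$ leads to a record of colour $a_0\oplus h$.
- Reachable records of the same colour have the same mark.

Let $hit_M(x,a)$ be the mark of the reachable records of colour $a$. This is the predicate $hit$ of Section 1. Holding one record gives a deterministic algorithm for it with set-up cost and update cost $1$.

**Theorem 10** (Lower bound). There is an absolute constant $c>0$ with the following property. Let $\hat A$ be a finite, connected, reversible change action, let $s\ge1$, and let $M$ be sufficiently large in terms of $\hat A$ and $s$. Then every history-independent algorithm for $hit_M$ with set-up cost $s$ has update cost $t$ satisfying

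$$t+1\ \ge\ c\,\frac{\tau(\hat A)}{\log(s+D)}.$$

The logarithm cannot be removed. With $s=|A|$ the set-up can tabulate all the answers, so that $t=0$, and for sets of facts $\tau=\Theta(\log|A|)$.

### 5.2 Trails

We cannot interpret the memory of an arbitrary algorithm, but we can ask which records it *depends on*. If the algorithm can produce the name of a node, then its memory must depend on the pointers leading to that node.

An update creates dependence only on records that it probes. By history independence, it can lose only as much dependence as the reverse update can restore. So each input has a slowly moving trail of dependence behind it. The exception is a small neighbourhood, whose answers can all be stored.

For $\nu:A\to[0,\infty)$ and $P\subseteq A$, write $\nu(P)=\sum_{v\in P}\nu(v)$.

**Definition 11.** Let $t\ge1$ be an integer and let $S\ge\max(D,2)$. A *$(t,S)$-trail* is a family of functions $\nu_a:A\to[0,\infty)$, for $a\in A$, such that:

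- **(T1)** $\nu_a(A)\le S$ for every $a$;
- **(T2)** $\|\nu_a-\nu_b\|_1\le t$ for every edge $ab$;
- **(T3)** for every $a$ and every integer $r\ge1$ with $tr\le D$, either $|B(a,r)|\le S$ or $\nu_a(B(a,tr))\ge tr$.

**Lemma 12** (Trails from algorithms). Let $s\ge1$, and let $M$ be sufficiently large in terms of $\hat A$ and $s$. Suppose $hit_M$ has a history-independent algorithm with set-up cost $s$ and update cost $t$, where $t$ is an integer and $1\le t\le D$. Then $\hat A$ has a $(30t,\ 11(s+tD))$-trail.

**Theorem 13** (Trees from trails). If $\hat A$ has a $(t,S)$-trail, then $\tau(\hat A)=O(t\log S)$.

Taking $\nu_a=0$, $t=1$ and $S=|A|$ gives the $O(\log|A|)$ bound of Fakcharoenphol et al. for unweighted graphs. That bound is too weak here, because $\log|A|$ is the size of the whole input. Theorem 13 replaces the number of possible inputs by the amount that an algorithm can depend on at any one input.

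### 5.3 When derivatives suffice

Let $\hat A_1,\hat A_2,\dots$ be finite, connected, reversible change actions, where $\hat A_n$ has diameter $n^{O(1)}$. Call a sequence of algorithms *fast* if it has set-up cost $n^{O(1)}$ and update cost $(\log n)^{O(1)}$.

**Corollary 14.** The following are equivalent.

1. Every sequence of functions over the $\hat A_n$ with fast incremental algorithms has fast cached derivatives.
2. Every such sequence has fast history-independent algorithms.
3. $\tau(\hat A_n)=(\log n)^{O(1)}$.

## 6 Functions without a database

The databases in Theorem 10 are very large and must satisfy a constraint. For our examples of polynomial stretch, the gap for cached derivatives does not depend on either feature.

In the ordinary *cell-probe model*, memory consists of $2^w$ cells of $w$ bits. We take $w=\lceil\gamma\log N\rceil$ for any constant $\gamma\ge2$. An update procedure is told only the elementary change and the seed. It pays for each cell that it reads or writes, and for each word of the input that it inspects. The answer is kept in a fixed cell.

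**Theorem 15.** For all sufficiently large $N$ there is a function $f:\{0,1\}^N\to\{0,1\}$ with the following properties in the cell-probe model.

1. Over sets of facts, and over $k$-dimensional arrays when $N=n^k$, it has an error-free algorithm with $O(1)$ expected probes for each change.
2. Every cached derivative with error at most $1/3$ has update cost $\Omega(N/\log N)$ over sets, and $\Omega(N^{1-1/k}/\log N)$ over arrays.

Recomputation matches the bound for sets. The simulation in Theorem 9 applies to cell-probe algorithms too, and matches the bound for arrays of dimension $k\ge2$ up to a logarithmic factor.

## 7 Related work

### 7.1 Change actions and incremental computation

Cai et al. [2014] developed derivatives of higher-order programs. Alvarez-Picallo et al. [2019] introduced change actions and differentiated fixpoints. Caches were added to incrementalized programs by Liu et al. [1998], and to the incremental $\lambda$-calculus by Giarrusso et al. [2019]. These works construct derivatives from program text. Our results compare the best derivative with the best algorithm of any kind. Our lower bounds do not apply to systems whose caches may depend on history.

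Rewinding and replaying is a familiar technique. Peng and Rubinstein [2022], for example, use it to support deletions whose order is known in advance.

### 7.2 History independence

The subject begins with Micciancio [1997] and Naor and Teague [2001]. Hartline et al. [2005] show that strong history independence forces canonical representations when all states are mutually reachable.

Its cost has mostly been studied one problem at a time. Buchbinder and Petrank [2003] separate the weak and strong notions for heaps and queues in a comparison model. Kuszmaul [2023] treats storage allocation, and Bender et al. [2026] treat load balancing. Corollary 14 does not equate the two notions for an individual function. It equates their worst cases over a change action.

The closest general construction is that of Acar et al. [2004], who obtain history-independent structures from static algorithms with stable traces. Theorem 8 places its condition on the changes and accepts any algorithm. Li et al. [2014], building on Ganguly [2008], remove dependence on history from turnstile streaming algorithms, where the resource is space. We know of no earlier characterization of the update cost for an arbitrary reversible set of operations.

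### 7.3 Embeddings into trees

The random cut of a cycle is Karp's example; see Alon et al. [1995]. Random radii and telescoping ratios of ball sizes come from Calinescu et al. [2004] and Fakcharoenphol et al. [2004]. In Theorem 13 the measure from which centres are drawn also varies with the point.

Consistent sampling is due to Broder [1997] and Kleinberg and Tardos [2002]. The estimates in Section 3 use standard methods of this area. Hiding a structure behind random names follows Shoup [1997].

## 8 Future work

Reversibility is used to obtain (T2). It would be good to have a geometric characterization for irreversible change actions, such as the insertions used in semi-naive evaluation.

Our derivatives use a random seed, and their costs are expectations for histories chosen independently of it. We have not determined the price of a deterministic derivative. Nor do we know a characterization for all change actions in the model of Section 6.

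## 9 Conclusions

Over a finite, connected, reversible change action, the worst-case price of a derivative, in database probes, is the stretch of the change action up to a logarithmic factor. Replaying along a random tree achieves this price, and for reachability no method does substantially better.

## Appendix A: Proofs

Besides elementary probability inequalities, we use two published results.

- **Steiner point removal** [Gupta 2001]. If $A$ is a set of vertices of a weighted tree $\mathcal T$, there is a weighted tree $\mathcal T'$ with vertex set $A$ such that $d_{\mathcal T}\le d_{\mathcal T'}\le8d_{\mathcal T}$ on $A$.
- **Edge isoperimetry** [Harper 1964]. At least $|P|(N-\log|P|)$ edges of the cube leave any nonempty $P\subseteq\{0,1\}^N$.

We also use the standard bound of $2^{N/2}$ on the size of a Hamming ball of radius $N/10$.

### A.1 Trees and stretch

**Lemma 16** (Consistent sampling). Given nonzero functions $W_a:A\to[0,\infty)$ for $a\in A$, there is a random map $c$ with $W_a(c(a))>0$ such that, for all $a,b$,

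$$\Pr[c(a)\ne c(b)]\le\frac{\|(W_a-W_b)^+\|_1}{\|W_a\|_1}+\frac{\|(W_b-W_a)^+\|_1}{\|W_b\|_1}.$$

*Proof.* Let $H$ bound all the weights. Draw a sequence of independent uniform points $(v,y)\in A\times[0,H]$, and let $c(a)$ be the $v$ of the first point with $y<W_a(v)$. The first point lying under $\max(W_a,W_b)$ is uniform in that region. If it also lies under $\min(W_a,W_b)$, then $c(a)=c(b)$. So the probability of disagreement is at most $\|W_a-W_b\|_1/\|\max(W_a,W_b)\|_1$, which gives the bound. ∎

**Lemma 17** (Cutting). For every $R>0$ there is a random partition of $A$ into parts of diameter at most $2R$ that separates the ends of each edge with probability at most $2\tau/R$.

*Proof.* Draw a dominating tree with $\mathbb E\,d_{\mathcal T}(a,b)\le2\tau$ on edges. Root it and view its edges as intervals. Choose $\theta$ uniformly in $[0,R)$, and cut at every point whose depth is $\theta$ modulo $R$. Each piece lies within distance $R$ of its top. A path of length $\ell$ is cut with probability at most $\ell/R$. ∎

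**Proof of Lemma 5.** Fix a shortest path for each ordered pair of values. Use these paths to form a walk $p(a)$ from $a_0=c_m(a)$ through $c_{m-1}(a),\dots,c_0(a)$ to $a$. The part after the checkpoint $c_i(a)$ has length at most

$$R_i+2(R_{i-1}+\dots+R_0)\le3R_i.$$

Let $\mathcal T$ be the tree of prefixes of these walks, with edges of length one, and identify $a$ with $p(a)$. Sending each prefix to its last vertex increases no distance, so $\mathcal T$ is dominating.

If $i$ is the largest index with $c_i(a)\ne c_i(b)$, the two walks agree up to checkpoint $i+1$, so $d_{\mathcal T}(a,b)\le6R_{i+1}$. If there is no such index, then $d_{\mathcal T}(a,b)\le6R_0$. Take expectations. ∎

**Proof of Proposition 6.** (1) Let $m=\lceil\log D\rceil$ and $R_i=2p\,2^i$. For $i<m$, apply Lemma 17 with $R=2^i$ in every factor. Let $c_i$ replace each component by a fixed member of its part. An edge changes only one component, so each term of the sum in Lemma 5 is at most $8p\max_j\tau(\hat A_j)$.

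(2) The map is injective, and through it a dominating tree for $A'$ dominates $A$. The ends of an edge of $A$ are joined by at most $K$ edges of $A'$. Apply the triangle inequality. ∎

**Proof of Proposition 7.** The graph of a stack is a tree.

*Deques.* Let $m=\lceil\log n\rceil$. For $i<m$ and $r=2^i$, let $W_a(v)$ count the pairs $(j,j')\in\{0,\dots,r-1\}^2$ for which $j$ pops on the left and $j'$ pops on the right turn $a$ into $v$. The total weight is $r^2$.

If $b$ is $a$ with a letter pushed on the left, then $(j+1,j')$ has the same result on $b$ as $(j,j')$ has on $a$. The right end is symmetric. Hence $\|W_a-W_b\|_1\le2r$ on edges, and Lemma 16 gives a map $c_i$ with disagreement probability at most $2/r$. Apply Lemma 5 with $R_i=2^{i+1}$.

*Arrays, upper bound.* Let $m=\lceil\log n\rceil$ and choose a uniform shift $\theta\in\{0,\dots,2^m-1\}^k$. For $i<m$, divide the grid into boxes according to the value of $\lfloor(z+\theta)/2^i\rfloor$ at position $z$, taken coordinatewise. Let $Q_i$ be the box containing the cursor, and let $Q_m$ be the whole grid. These boxes are nested.

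Obtain $c_i(a)$ by clearing $Q_i$ and moving the cursor to its least corner. This takes at most $R_i=C2^{ik}$ changes, for a constant $C$ depending on $k$. A flip never alters $c_i(a)$. A move alters it only if the cursor leaves $Q_i$, which has probability $2^{-i}$. Lemma 5 gives

$$\tau=O\Big(\sum_{i\le m}2^{i(k-1)}\Big).$$

This is $O(\log N)$ for $k=1$ and $O(N^{1-1/k})$ for $k\ge2$.

*Sets.* We have $\tau\le2N$. Apply Lemma 17 with $R=N/20$. Every part has at most $2^{N/2}$ elements, so by edge isoperimetry at least half of all edges are cut. Thus $2\tau/R\ge1/2$, and $\tau\ge N/80$.

*Arrays, lower bound.* Send a set of facts to the array with the same bits and the cursor at the origin. No distance decreases, and any one bit can be flipped with $O(n)$ changes. Proposition 6(2) gives $\tau=\Omega(N/n)$. ∎

### A.2 Derivatives from incremental algorithms

**Proof of Theorem 8.** By Steiner point removal there is a random dominating tree $\mathcal T$ with vertex set exactly $A$ such that $\mathbb E\,d_{\mathcal T}(a,b)\le9\tau$ on edges. Root it at $a_0$.

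For each tree edge, fix a shortest word taking the parent to the child. Its length is at most the weight of that edge. Concatenating these words from the root gives a history $h(a)$ leading to $a$, with $h(a_0)$ empty.

The new seed consists of $\mathcal T$, the old seed, and independent strings of coins for the set-up and for each position in a history. The cache at $a$ is the sequence of memories through which the given algorithm passes on $h(a)$. The answer is read from the last of them.

To move from $a$ to a neighbour $b$, keep the memories for the longest common prefix of $h(a)$ and $h(b)$, and run the algorithm on the rest of $h(b)$. This produces exactly the cache at $b$, using at most $d_{\mathcal T}(a,b)$ updates.

Given $\mathcal T$, the history $h(b)$ is fixed independently of the algorithm's randomness. So each of these updates has expected cost at most $t$, and the error bound is preserved. ∎

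**Proof of Theorem 9.** Use the boxes $Q_0\subseteq\dots\subseteq Q_m$ above. The canonical history consists of segments $m-1,\dots,0$ and a final segment.

Segment $i$ starts at the least corner of $Q_{i+1}$ and sweeps that box in a fixed order. It flips those bits outside $Q_i$ that are set in the current array, and finishes at the least corner of $Q_i$. It has length $O(2^{(i+1)k})$ and can be generated in that time. It depends only on $Q_i$, $Q_{i+1}$ and the bits outside $Q_i$. The final segment flips the bit under the cursor if that bit is set.

Store the input, the simulated machine's state after the canonical history, and an undo log. The log lists the address and previous contents of every simulated write, with markers between segments. Simulated coins are read from the seed by position in the history. All of this data is determined by the input and the seed.

A flip alters only the final segment. For a move, let $i<m$ be the largest index for which $Q_i$ changes. Only segments $i,\dots,0$ and the final segment are altered. Undo the altered segments, zeroing their log entries, and execute their replacements. Then clear all scratch space.

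Given $\theta$, both undoing and replaying take expected time $O(T2^{(i+1)k})$. The box $Q_i$ changes with probability $2^{-i}$. Summing over $i$ gives the stated bounds. The error bound follows as in Theorem 8. ∎

### A.3 Derivatives for reachability

**Proof of Lemma 12.** Put $S_0=s+tD$ and $L=\lceil100(s+2D^2)\rceil$.

*Step 1: the databases.* Take a *tree node* for each history $h$ of length at most $L$, with colour $a_0\oplus h$. Take also one *core node* of each colour.

If $|h|<L$, the $\delta$-pointer of $h$ leads to $h\delta$. The pointers of all other nodes lead to the core nodes of the required colours. Every mark is $0$. The empty history has name $0$, and the other nodes get distinct, uniformly random, nonzero names. All remaining entries are blank. Call this random database $x$.

We use two kinds of variant, with the same names as $x$.

- For a tree node $h$, the database $x^h$ has the pointers of $h$ redirected to the core. It differs from $x$ in at most one entry.
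- For a colour $v$, the database $x[v]$ has every node of colour $v$ marked.

All these databases belong to $X_M$. The number $K$ of nodes does not depend on $M$. Below, $o(1)$ refers to $M\to\infty$, uniformly over the algorithms in the statement.

*Step 2: names cannot be guessed.* Consider the set-up followed by at most $2D$ fixed updates, on $x$ or on some $x^h$. The expected number of probes is at most $s+2D^2$.

Call a probe a *guess* if it hits a node other than the root whose name has not been returned by an earlier probe. Until the first guess, the names of unseen nodes are uniform among the nonzero names that have been neither seen nor probed. So the probability of a guess among the first $\sqrt M$ probes is at most

$$\frac{K\sqrt M}{M-K-\sqrt M}=o(1).$$

By Markov's inequality, the probability of making more than $\sqrt M$ probes is also $o(1)$.

Without a guess, reaching the core of $x$ takes more than $L$ probes, and the proper descendants of $h$ cannot be reached in $x^h$. Therefore:

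- **(a)** on $x$, a core node is probed with probability at most $1/100+o(1)$;
- **(b)** on $x^h$, a tree node properly extending $h$ is probed with probability $o(1)$.

*Step 3: dependence.* Let $\mu_a^y$ be the distribution of seed and memory at input $a$ on database $y$. It is well defined by history independence. For each variant $y$ of $x$, put

$$I_a(y)=\mathbb E\ \mathrm{TV}(\mu_a^x,\mu_a^y),$$

where TV is total variation distance and the expectation is over the names.

Fix a sequence of updates from $a$ to $b$. Run it on $x$ starting from $\mu_a^x$, and on $y$ starting from $\mu_a^y$. For each choice of names, couple the starting states optimally and use the same coins. The two runs are identical unless the starting states differ or the run on $x$ probes an entry where $x$ and $y$ differ. Write $\pi(y)$ for the probability of such a probe. Then

$$\Pr[\text{the runs differ}]\le I_a(y)+\pi(y).\tag{1}$$

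By history independence the final states have distributions $\mu_b^x$ and $\mu_b^y$, so

$$I_b(y)\le I_a(y)+\pi(y).\tag{2}$$

Likewise, $I_{a_0}(y)$ is at most the probability that the set-up on $x$ probes a differing entry.

The variants $x^h$ alter disjoint sets of entries, and so do the variants $x[v]$. Hence $\sum_h\pi(x^h)$ and $\sum_v\pi(x[v])$ are each at most the expected number of probes on $x$. Following a shortest history to $a$ gives

$$\sum_hI_a(x^h)\le S_0,\qquad \sum_vI_a(x[v])\le S_0.\tag{3}$$

For an edge $ab$, reversibility lets us apply (2) in both directions, giving

$$\sum_h|I_a(x^h)-I_b(x^h)|\le2t.\tag{4}$$

Define

$$\nu_a(u)=D\cdot\mathbf 1[u=a_0]+10\sum_{h\text{ of colour }u}I_a(x^h).$$

By (3), $\nu_a(A)\le11S_0$. By (4), $\|\nu_a-\nu_b\|_1\le20t$. This proves (T1) and (T2).

*Step 4: the trail passes near the input.* Let $r\ge1$ be an integer with $R=30tr\le D$, and suppose $|B(a,r)|>11S_0$. We must show that $\nu_a(B(a,R))\ge R$. This is immediate if $a_0\in B(a,R)$, so assume otherwise.

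By (3), some $v\in B(a,r)$ has $I_a(x[v])\le1/6$. At input $v$, the correct answers on $x$ and $x[v]$ differ, so $I_v(x[v])\ge1/3$.

Consider the updates along a shortest path from $a$ to $v$. Call them the *walk*, and let $\pi$ refer to them. By (2), the walk on $x$ probes a node of colour $v$ with probability at least $1/6$.

The starting state of the walk can be produced by the set-up and at most $D$ updates, so Step 2 applies. By (a), for large $M$, the walk on $x$ probes a *tree* node $z$ of colour $v$ with probability at least $1/7$.

Any such $z$ has length at least $d(a_0,v)>R-r$. Its nearest $R-r$ proper ancestors have colours within distance $R-r$ of $v$, and hence in $B(a,R)$.

Let $\mathcal H$ be the set of tree nodes with colours in $B(a,R)$. Let $E_h$ be the event that the walk probes a tree node properly extending $h$. We have just shown that

$$\sum_{h\in\mathcal H}\Pr\nolimits_x[E_h]\ge\frac{R-r}{7}.$$

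On the other hand, (1) and (b) give

$$\Pr\nolimits_x[E_h]\le I_a(x^h)+\pi(x^h)+o(1).$$

The walk has at most $r$ updates, so $\sum_h\pi(x^h)\le tr$. There are at most $K$ error terms. For large $M$ we conclude that

$$\sum_{h\in\mathcal H}I_a(x^h)\ \ge\ \frac{29tr}{7}-tr-o(1)\ \ge\ 3tr.$$

Thus $\nu_a(B(a,R))\ge30tr=R$, which is (T3). ∎

**Proof of Theorem 13.** Let $m\ge0$ be the least integer with $4t2^m>D$. Put $R_i=8t2^i$ and $c_m(a)=a_0$. Since $S\ge\max(D,2)$, we have $m=O(\log S)$. We construct the remaining checkpoints and apply Lemma 5.

*Step 1: one scale.* Fix $i<m$ and put $r=2^i$. Let

$$V_r=\{v:\ |B(v,4r)|\le S\}.$$

For each integer $j$ with $r\le j\le2r$, define

$$W_{a,j}(v)=\mathbf 1[v\in V_r\cap B(a,j)]+\frac{\nu_a(v)}{4tr}\,\mathbf 1[v\in B(a,4tj)],$$

and let $w_{a,r}(j)=\|W_{a,j}\|_1$. The weights are nondecreasing in $j$.

We claim that $w_{a,r}(r)\ge1$. If $a\in V_r$, the first term contributes at least $1$. Otherwise (T3), applied with radius $4r$, gives $\nu_a(B(a,4tr))\ge4tr$, and the second term does.

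Choose one $j$ uniformly from $\{r+1,\dots,2r\}$, and obtain $c_i$ by applying Lemma 16 to the functions $W_{a,j}$. Then $d(a,c_i(a))\le8tr=R_i$.

Let $ab$ be an edge. We have $B(a,j-1)\subseteq B(b,j)$ and $B(a,4t(j-1))\subseteq B(b,4tj)$. So, pointwise,

$$W_{b,j}\ge W_{a,j-1}-\frac{|\nu_a-\nu_b|}{4tr}.$$

Using (T2) and $w_{a,r}(j)\ge1$, we get

$$\frac{\|(W_{a,j}-W_{b,j})^+\|_1}{w_{a,r}(j)}\le1-\frac{w_{a,r}(j-1)}{w_{a,r}(j)}+\frac1{4r}\le\ln\frac{w_{a,r}(j)}{w_{a,r}(j-1)}+\frac1{4r}.$$

The same holds with $a$ and $b$ exchanged. Put $\lambda_a(r)=w_{a,r}(2r)/w_{a,r}(r)$. Averaging over $j$ gives

$$r\Pr[c_i(a)\ne c_i(b)]\le\tfrac12+\ln\lambda_a(r)+\ln\lambda_b(r).\tag{5}$$

*Step 2: summing over scales.* Fix $a$, and define the nondecreasing functions

$$g(r)=1+\nu_a(B(a,4tr)),\qquad\beta(r)=\min(S,|B(a,r)|).$$

By (T1), both take values in $[1,S+1]$.

The second term of $W_{a,2r}$ has total weight at most

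$$\frac{g(2r)}{4tr}=\frac{g(2r)}{g(r)}\cdot\frac{g(r)}{4tr}\le2\,\frac{g(2r)}{g(r)}\,w_{a,r}(r).$$

The first term has total weight $P=|V_r\cap B(a,2r)|$. There are three cases.

- If $|B(a,5r)|\le S$, then $B(a,r)\subseteq V_r$. So $w_{a,r}(r)\ge\beta(r)$, and $P\le\frac{\beta(2r)}{\beta(r)}w_{a,r}(r)$.
- If $|B(a,2r)|>S$, then $P=0$, because every $v\in B(a,2r)$ has $B(v,4r)\supseteq B(a,2r)$.
- Otherwise $|B(a,2r)|\le S<|B(a,5r)|$, and $P\le S\le S\,w_{a,r}(r)$. This happens for at most two powers of two, since every scale from $4r$ onwards falls under the second case.

Therefore

$$\lambda_a(r)\le3\,\frac{g(2r)}{g(r)}\,\frac{\beta(2r)}{\beta(r)},$$

with an extra factor of $S$ at no more than two scales. The ratios telescope, so

$$\sum_{i<m}\ln\lambda_a(2^i)\le m\ln3+4\ln(S+1)=O(\log S).$$

Since $R_{i+1}=16t2^i$, inequality (5) and Lemma 5 give $\tau=O(t\log S)$. ∎

**Proof of Theorem 10.** Let $t'=\max(1,\lceil t\rceil)\le t+1$. If $t'>D$, the claim follows from $\tau\le2D$. Otherwise Lemma 12 and Theorem 13 give

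$$\tau=O\big(t'\log(11(s+D^2))\big)=O\big((t+1)\log(s+D)\big).$$

∎

**Proof of Corollary 14.** Theorem 8 shows that (3) implies (1), and (1) implies (2) by definition. Assume (2), and apply it to the queries given by Theorem 10 for $s=n^{\log n}$. This value eventually exceeds any polynomial set-up cost, and $\log(s+D)=O(\log^2n)$. Hence (3) holds. ∎

### A.4 Functions without a database

**Proof of Theorem 15.** Put $q=\lfloor N/(100w)\rfloor$.

*The function.* A *description* consists of:

- one deterministic procedure for each of the $N$ flips, which either finishes or gives up within $q$ probes;
- a list of at most $2^{N/50}$ pairs, each consisting of an input and a memory.

A procedure is a decision tree with at most $2^{qw+1}$ nodes, and a memory has $N^{O(1)}$ bits. So for large $N$ a description fits in $2^{N/25}$ bits.

A description determines a set $P\subseteq\{0,1\}^N$ as follows. Explore from the listed pairs in a fixed order, crossing an edge whenever both the flip and its reversal finish. Keep the first memory found for each input. Put an input in $P$ if it is never reached or if its memory answers $1$.

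Let $C$ consist of $\lceil2^{N/10}\rceil$ independent uniform points. With probability tending to one, both of the following hold:

- any two of the points are more than $N/10$ apart, by a union bound;
- for every description, the fraction of $C$ lying in $P$ is at most $|P|/2^N+1/10$.

For the second property, Hoeffding's inequality bounds each failure probability by $\exp(-2^{N/10}/50)$, and there are at most $2^{2^{N/25}}$ descriptions. Fix such a $C$, and let $f$ be its indicator function.

*The algorithm.* Let $\ell=\lfloor N/20\rfloor$. At set-up, and then at every $\ell$-th change with a uniformly random phase, read the whole input. At most one point of $C$ is within Hamming distance $\ell$, and no other can be reached before the next reading.

If there is such a point, store its bitwise difference from the input and the weight of that difference. Maintain both with $O(1)$ probes per change, and answer $1$ when the weight is zero. If there is none, answer $0$ until the next reading. Each change has expected cost $O(1+N/\ell)=O(1)$.

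*The lower bound for sets.* Suppose a cached derivative has update cost at most $q/1000$. For a given seed, call an edge *light* if the updates in both directions take at most $q$ probes. By Markov's inequality, the expected fraction of edges that are not light is at most $1/500$.

Call a connected component of the light edges *large* if it has at least $2^{49N/50}$ vertices. There are at most $2^{N/50}$ large components. By edge isoperimetry, every other component $Z$ has at least $N|Z|/50$ edges leaving it, none of them light. So the expected fraction of inputs outside large components is at most $1/10$.

Let $P$ consist of the inputs outside large components, together with those where the derivative answers $1$. This set has a description: cut off the update procedures after $q$ probes, and list one input with its cache from each large component.

Over the choice of seed, the expected fraction of $C$ lying in $P$ is at least $2/3$. The expected density of $P$ is at most $1/10+1/3+o(1)$. These differ by more than $1/10$, contradicting the choice of $C$. So the update cost is $\Omega(N/w)$.

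*The lower bound for arrays.* Any bit can be flipped, and the cursor returned to the origin, with $O(n)$ changes. A cached derivative for arrays with update cost $t$ therefore gives one for sets with update cost $O(nt)$. Hence $t=\Omega(N^{1-1/k}/\log N)$. ∎
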